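\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{Thm}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bmu}{\bm{\mu}}
\DeclareMathOperator{\sign}{sign}

\title{Counting And Locating Misaligned Multivariate Collective Anomalies At Minimax Signal Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An event that disturbs several data streams seldom reaches them all at once. We study how to count and locate collective anomalies when each affects an unknown subset of $p$ streams, with unknown means and unknown lags. Fisch, Eckley and Fearnhead proved consistency for aligned, well separated anomalies with equal means. We construct an estimator whose guarantee contains theirs and covers arbitrary means and lags, sparse and dense anomalies, and anomalies that touch. Lower bounds show that lags have two unavoidable costs. Activity of duration $\ell$ scattered over a window of length $L$ is as hard to detect as an aligned anomaly in dimension $pL/\ell$. Moreover, separating two dense anomalies that are shorter than the permitted lag takes energy of order $p^{3/4}$ if their gap is comparable to their length, and $p^{5/6}$ if they touch, although $p^{1/2}$ suffices to detect them. One estimator attains all these rates. Its cost is quadratic in the series length and linear in $p$, up to logarithms.
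\end{abstract}

\section{Introduction}

This article is concerned with recovering the number and the positions of collective anomalies in a series $\x_1,\dots,\x_n\in\mathbb{R}^p$. A collective anomaly is a window of time in which some of the components leave their typical mean. It can be sparse, with a few strongly affected components, or dense, with many components each too weakly affected to be noticed alone. In copy number or seismic data the affected components may also start and stop at different times.

Fisch, Eckley and Fearnhead \cite{FEF} model this by lags of at most $w$, and estimate the anomalies by maximising a penalised saving, a method they call MVCAPA. Their main theorem shows that MVCAPA recovers the number and locations of the anomalies. It assumes that there are no lags, that all affected components share one mean, and that each gap is long enough for both of its neighbours to be detected within that time. For lagged anomalies they control false positives under a penalty designed for sparse alternatives. They leave their dense penalties unextended, because maximising over lags produces an intractable moment generating function.

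Other work falls into two groups. The first pools evidence across components at common time points. Detection boundaries are known for aligned segments \cite{JCL,CW} and for a single change \cite{LGS}. For multiple changes, Pilliat, Carpentier and Verzelen \cite{PCV} found the minimax signal strength at every sparsity and scale, and ESAC \cite{MGT} has a similar guarantee. Sharper location bounds for a single common change are given in \cite{WS,RPR}. In this framework every distinct lag is a separate changepoint. It may involve one component and lie one observation from the next, so the guarantees can be empty for an easily detectable anomaly. The second group, which includes \cite{BTDK}, allows asynchronous changes by scanning the components separately. Each change must then be detectable in its own component. We know of no consistency theorem or lower bound for counting lagged anomalies of unknown sparsity.

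We make three contributions. Theorem \ref{thm:main} extends the guarantee of \cite{FEF} to lags and unequal means, under weaker conditions on strength and spacing. Theorem \ref{thm:close} covers anomalies that are close or touch. Theorems \ref{thm:low1} and \ref{thm:low2} give matching lower bounds. For anomalies affecting all components, error probability $e^{-\psi}\le 1/n$ and large $p$, the required energy (duration times squared signal) has the following order.
\begin{center}
\begin{tabular}{ll}
\hline
Task & Energy\\ \hline
Count separated aligned anomalies (known, \cite{PCV}) & $(p\psi)^{1/2}$\\
Count separated anomalies with durations $\ell$ in windows of length $L$ & $(p\psi L/\ell)^{1/2}$\\
Separate two anomalies of length $L\le w/2$ with a gap of length $L$ & $p^{3/4}\psi^{1/4}$\\
Separate two touching anomalies of length $L\le w/2$ & $p^{5/6}\psi^{1/6}$\\ \hline
\end{tabular}
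\end{center}
The upper bounds are for a new estimator rather than for MVCAPA. It pools evidence over lags instead of maximising over them.

Section \ref{sec:model} presents the model and the basic test. Section \ref{sec:multi} builds the estimator and Section \ref{sec:comp} gives its cost. Sections \ref{sec:acc} and \ref{sec:close} contain the consistency results, and Section \ref{sec:low} the lower bounds. The proofs are collected in the supplementary material after the references.

\section{Model and Inference for a Single Comparison}\label{sec:model}

\subsection{The Lagged Model}

Intervals are sets of integers. We observe $\x_t=\bmu(t)+\bm{\eta}_t$ with independent $\bm{\eta}_t\sim N(\mathbf{0},\mathbf{I}_p)$. There are $K\ge0$ windows $W_k=(s_k,e_k]\subset(0,n]$ with $e_k\le s_{k+1}$. The $k$th has an arbitrary mean vector $\bmu_k$ with non-empty support $\J_k$. Component $i\in\J_k$ is affected on the non-empty interval
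\[
I_k^{(i)}=\big(s_k+d_k^{(i)},\,e_k-f_k^{(i)}\big],\qquad 0\le d_k^{(i)},f_k^{(i)}\le w,
\]
so that
\begin{equation}\label{eq:model}
\bmu^{(i)}(t)=\begin{cases}\bmu_k^{(i)}&\text{if } i\in\J_k\text{ and }t\in I_k^{(i)}\text{ for some }k,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
We write $L_k=e_k-s_k$ for the lengths, $g_k=s_{k+1}-e_k$ for the gaps, and $w_k\le w$ for the largest lag that occurs in $W_k$. The user supplies only $w$ and a confidence parameter $\psi\ge1$.

Put $\|\mathbf{y}\|_A^2=\sum_{i\in A}(\mathbf{y}^{(i)})^2$ and $\psi_r=\psi+\log(n/r)$. All rates are expressed through
\[
\rho_q(m,N,u)=u+m\log\left(1+\left(\frac{Nu}{m^2}\right)^{1/(2q)}\right),\qquad q=1,2,3.
\]
This function increases in $m$, $N$ and $u$. It also satisfies
\begin{equation}\label{eq:rho}
\rho_1\le q\rho_q,\qquad \rho_q(m,cN,cu)\le c\,\rho_q(m,N,u)\quad\text{for }c\ge1.
\end{equation}

\subsection{Signed Savings and Their Penalties}

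Every comparison we make reduces to one testing problem. For $q\le3$ we are given $N$ rows of independent variables $Z_{ij}\sim N(\theta_{ij},1)$, $1\le j\le 2q$, and the null hypothesis is
\begin{equation}\label{eq:null}
\prod_{j=1}^{2q}\theta_{ij}\le0\qquad\text{for every row }i.
\end{equation}
Define the signed saving of row $i$ by $\mathcal{S}_i=\sign\big(\prod_jZ_{ij}\big)\min_jZ_{ij}^2$, and let
\[
N_t=\#\{i:|\mathcal{S}_i|>t\},\qquad T_t=\sum_{i:|\mathcal{S}_i|>t}\sign(\mathcal{S}_i).
\]
The test with exponent $u\ge1$ rejects if either of two rules applies.

\medskip\noindent\textbf{Rule 1:} $\sum_{i\in A}\mathcal{S}_i>P(|A|)$ for some non-empty $A$, where $P(k)=4u+4k\log(16eN/k)$.

\medskip\noindent\textbf{Rule 2:} $T_t>\sqrt{2(u+t)N_t}$ for some integer $t\ge0$.

\medskip\noindent
Rule 1 is a penalised saving as in \cite{FEF}. Rule 2 is a version of the cumulative sum sign test of \cite{AW}, applied to products of signs. For related tests of simultaneous signals in two sequences, see \cite{CT}. False positives are controlled however large the means are.

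\begin{Proposition}\label{prop:level}
Under \eqref{eq:null} the test rejects with probability at most $3e^{-u}$.
\end{Proposition}

\subsection{Results on Power}

The test adapts to the number of informative rows and to the sizes of their means.

\begin{Proposition}\label{prop:power}
There is a global constant $C_0$ with the following property. Suppose that $\prod_j\theta_{ij}\ge0$ for every $i$, and put $\nu_i=\min_j|\theta_{ij}|$. If $\sum_{i\in A}\nu_i^2\ge C_0\,\rho_q(|A|,N,u)$ for some non-empty $A$, then the test rejects with probability at least $1-2e^{-u}$.
\end{Proposition}

We set $C=640C_0$ throughout. The estimator does not use this constant.

\section{Inference for Multiple Anomalies}\label{sec:multi}

\subsection{Local Tests}

We first duplicate the data by a standard device (see e.g.\ \cite{CL}). Draw independent $\bm{\xi}_t\sim N(\mathbf{0},\mathbf{I}_p)$ and put $\x_t^\pm=(\x_t\pm\bm{\xi}_t)/\sqrt2$. The two copies are independent, with mean $\bmu(t)/\sqrt2$ and identity covariance.

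For $b\in\{1,2,4,\dots\}$, a \emph{$b$-block} is an interval $((j-1)b,jb]\subset(0,n]$. We write $B_-$ and $B_+$ for the $b$-blocks just before and after $B$. A \emph{run} is an interval made up of $b$-blocks whose length is a power of two. For each component, whose index we suppress, let
\[
z^\pm(B)=b^{-1/2}\sum_{t\in B}\x_t^\pm,\qquad z^\pm(B,B')=\frac{z^\pm(B)-z^\pm(B')}{\sqrt2}.
\]
For every $b\le n$ we perform all tests of the following types, with exponent $u_b=\psi+3\log(n/b)+4$.
\begin{description}
\item[Type 0.] Take a run $U$. Each component and each $b$-block $B\subset U$ give a row $(z^+(B),z^-(B))$.
\item[Type 1a.] Take a run $U$ and a $|U|$-block $V$ disjoint from it. Each component and each $b$-block $B\subset U$ give a row $(z^+(B),z^-(B,\tilde B))$, where $\tilde B$ has the same position in $V$ as $B$ has in $U$.
\item[Type 1b.] Take $b$-blocks $B<B'$. Each component gives a row $(z^+(B,B'),z^-(B,B'))$.
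\item[Type 2.] Take $b$-blocks $B<V<B'$, with $V$ midway between the other two. Each component gives a row
$(z^+(B_-),z^-(B,V),z^+(B',V),z^-(B'_+))$.
\item[Type 3.] Take $b$-blocks $B<B'$. Each component gives a row with the six entries $z^\pm(B_-)$, $z^\pm(B,B')$, $z^\pm(B'_+)$.
\end{description}
Within one test, distinct entries use disjoint parts of $(\x^+,\x^-)$. They are therefore independent with unit variance. Type 0 asks whether anything is anomalous. Types 1a and 1b use the fact that all affected components are active in the middle of a window. Types 2 and 3 use the fact that a component active at two times in one window is constant between them.

\subsection{The Estimator}

A run whose type 0 test rejects is an \emph{alarm}. An interval $(a,a']$ is \emph{flanked} in an interval $R$ if $R$ contains an alarm lying in $(0,a-w]$ and an alarm lying in $(a'+w,n]$. We call $R$ a \emph{split} if it contains all the blocks of a rejecting test that is
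\begin{itemize}
\item of type 1a, with $V$ flanked in $R$; or
\item of type 1b, with $B$ and $B'$ flanked in $R$; or
\item of type 2 or 3.
\end{itemize}
A split is evidence that $R$ meets more than one anomaly. We make a forward and a backward pass:
\begin{align*}
a_1&=\min\{\max U:U\text{ an alarm}\},& a_{j+1}&=\min\{\max R:R\text{ a split},\ \min R\ge a_j\},\\
a'_1&=\max\{\min U:U\text{ an alarm}\},& a'_{j+1}&=\max\{\min R:R\text{ a split},\ \max R\le a'_j\}.
\end{align*}
Each pass stops when its set is empty. Let $\hat K$ be the number of terms in the shorter sequence, and put
\[
\hat s_k=a_k-1,\qquad \hat e_k=a'_{\hat K+1-k},\qquad 1\le k\le\hat K.
\]
Counting only what local tests certify is an idea we take from \cite{FMS,Fry,PCV}. As in those papers, it protects against over-estimation with no assumption on strength or spacing.

\begin{Proposition}\label{prop:honest}
Under \eqref{eq:model}, with probability at least $1-e^{-\psi}$, we have $\hat K\le K$, and if $\hat K=K$ then $\hat s_k\ge s_k$ and $\hat e_k\le e_k$ for all $k$.
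\end{Proposition}

\section{Computation}\label{sec:comp}

Given cumulative sums, a test with $N$ rows takes $O(N\log(eN))$ operations, since both rules can be checked after sorting. For block length $b$ and run length $h$ there are at most $n/b$ tests of type 0 and $(n/b)(n/h)$ of type 1a, each with $ph/b$ rows. Summing over $h$ gives at most $(n/b)^2$ and $2(n/b)^2$ tests. Each other type has at most $(n/b)^2$ tests with $p$ rows. Hence there are at most $6(n/b)^2$ tests with block length $b$.

A rejecting test determines at most one shortest split. This can be read from tables of the latest-starting alarm before, and the earliest-ending alarm after, each time point. The two passes need only these splits. The total cost is $O(n^2p\log(n)\log(np))$ for every $w$.

\section{Accuracy of Counting and Locating Lagged Collective Anomalies}\label{sec:acc}

We measure the signal of the $k$th anomaly in an interval $U\subset W_k$ by
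\[
\Gamma_k(U)=\max_{A,\ell}\ \frac{\ell\,\|\bmu_k\|_A^2}{\rho_1(|A|,\,p|U|/\ell,\,\psi_\ell)}.
\]
The maximum is over non-empty $A\subset\J_k$ and integers $\ell\ge1$ with $|I_k^{(i)}\cap U|\ge\ell$ for all $i\in A$. It is zero if there are none. Weak or brief components can be left out of $A$, so they do no harm. Call $U$ \emph{visible} if $\Gamma_k(U)\ge C$. Our condition on signal strength is
\begin{equation}\label{eq:strength}
\Gamma_k(W_k)\ge8C\qquad\text{for }k=1,\dots,K.
\end{equation}
Let $r_k^-$ be the least $r$ such that $(s_k,s_k+r]$ contains a visible interval, and define $r_k^+$ likewise with $(e_k-r,e_k]$. Finally, let
\[
\delta_k=\min\big\{r\in\{1,\dots,n\}:\ r\|\bmu_k\|_A^2\ge C\rho_1(|A|,p,\psi_r)\text{ for some non-empty }A\subset\J_k\big\}.
\]
This is the time needed to detect $\bmu_k$ without lags. Our main result is as follows.

\begin{Thm}\label{thm:main}
Let the data follow \eqref{eq:model}. Suppose that \eqref{eq:strength} holds and that, for every $k<K$,
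\begin{equation}\tag{S0}
g_k\ge4w+\min(\delta_k,\delta_{k+1}).
\end{equation}
Then $r_k^\pm\le2w_k+\delta_k$ for all $k$, and
\[
\PP\Big(\hat K=K,\ \ 0\le\hat s_k-s_k<r_k^-,\ \ 0\le e_k-\hat e_k<r_k^+\ \text{ for all }k\Big)\ge1-e^{-\psi}.
\]
\end{Thm}

Each estimated window therefore lies inside the true one, and the stretches it misses contain nothing visible. Condition \eqref{eq:strength} and the error bounds depend only on the lags that occur. Over-stating $w$ affects only (S0).

To recover the guarantee of \cite[Theorem 1]{FEF}, take $w=0$ and $\psi\ge\log n$; their probability bound $1-An^3e^{-\psi}$ is uninformative for smaller $\psi$. Their signal strength $\triangle_k^2$ satisfies
\[
\triangle_k^2\le\frac{\|\bmu_k\|^2}{\psi+\min(|\J_k|\log p,\sqrt{p\psi})}\le\frac{4\|\bmu_k\|^2}{\rho_1(|\J_k|,p,\psi_r)}\qquad\text{for }1\le r\le n.
\]
Here we used $\psi_r\le2\psi$ and $m\log(1+\sqrt{p\psi}/m)\le\min(\sqrt{p\psi},\frac m2\log p+\sqrt\psi)$. Thus $\Gamma_k(W_k)\ge L_k\triangle_k^2/4$ and $\delta_k\le\lceil4C/\triangle_k^2\rceil$. Their assumptions $L_k,g_{k-1},g_k\ge40C/\triangle_k^2$, read with our constant, imply ours, and our errors are then below $4C/\triangle_k^2$. For $w=0$, condition \eqref{eq:strength} and the error $\delta_k$ have the same order as in \cite{PCV}. The gap, however, need only suit the stronger of its two neighbours.

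MVCAPA with its lag penalty (regime $2'$ of \cite{FEF}) does not satisfy Theorem \ref{thm:main}. That regime charges $2(1+\epsilon)\psi$ per window and $2(1+\epsilon)\log(p(w+1))$ per component. By \cite[Proposition 7]{FEF}, it reports an anomaly in pure noise with probability at most $A_\epsilon n^2e^{-\psi}$. Suppose that every component has total energy one, and let $(1+\epsilon')^3=1+\epsilon$. Each saving is at most $1+1/\epsilon'$ plus $1+\epsilon'$ times the saving of the noise. For large $p$, a detection therefore implies a detection in the noise with parameter $\epsilon'$. So this anomaly of energy $p$ is found with probability at most $A_{\epsilon'}n^2e^{-\psi}$. For fixed $n$ and $\psi$, condition \eqref{eq:strength} asks only for energy of order $\sqrt p$.

\section{Incorporating Close Anomalies}\label{sec:close}

Condition (S0) cannot just be deleted. Two short, nearby anomalies on disjoint components are also a single lagged anomaly. What can replace it is a difference between the means that lags cannot explain. For a pair $(k,k+1)$, put $v=\max(w_k,w_{k+1})$ and define, componentwise,
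\[
\bm{\kappa}_1=|\bmu_k-\bmu_{k+1}|,\qquad\bm{\kappa}_2=\min(|\bmu_k|,|\bmu_{k+1}|),\qquad\bm{\kappa}_3=\min(\bm{\kappa}_1,\bm{\kappa}_2).
\]
For an integer $r\ge\max(\delta_k,\delta_{k+1})$ consider the requirement
\begin{equation}\label{eq:sep}
r\|\bm{\kappa}_q\|_A^2\ge C\rho_q(|A|,p,\psi_r)\quad\text{for some non-empty }A,
\end{equation}
and the following conditions, each with an associated reach $\lambda$.
\begin{description}
\item[(S1)] Either $g_k\ge\min(\delta_k,\delta_{k+1})$, or \eqref{eq:sep} holds with $q=1$. Here $\lambda=w+v+4r$.
\item[(S2)] $g_k\ge r$, and \eqref{eq:sep} holds with $q=2$. Here $\lambda=v+4r$.
\item[(S3)] \eqref{eq:sep} holds with $q=3$. Here $\lambda=v+4r$.
\end{description}
Each of the three also requires $\min(L_k,L_{k+1})\ge2\lambda$.

\begin{Thm}\label{thm:close}
Let the data follow \eqref{eq:model} and let \eqref{eq:strength} hold. Suppose that each consecutive pair satisfies one of (S0)--(S3), where the condition and $r$ may vary with the pair. Put $(\lambda_k^+,\lambda_{k+1}^-)=(r_k^+,r_{k+1}^-)$ under (S0) and $\lambda_k^+=\lambda_{k+1}^-=\lambda$ otherwise. Put also $\lambda_1^-=r_1^-$ and $\lambda_K^+=r_K^+$. Then
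\[
\PP\Big(\hat K=K,\ \ 0\le\hat s_k-s_k<\lambda_k^-,\ \ 0\le e_k-\hat e_k<\lambda_k^+\ \text{ for all }k\Big)\ge1-e^{-\psi}.
\]
\end{Thm}

By (S1), anomalies much longer than $w$ are separated at the aligned rate $\rho_1$. This includes very short positive gaps, whose end points need not meet the condition of \cite{PCV} even when $w=0$. Conditions (S2) and (S3) do not involve $w$, but use rates that are larger for dense anomalies.

\section{Optimality of the Conditions}\label{sec:low}

The following bounds apply to all estimators, randomised or not. The first concerns signal strength.

\begin{Thm}\label{thm:low1}
Let $\psi\ge8$ and $1\le m\le p$. Let $\ell$ divide $L$, with $L\le n$ and $L-\ell\le w$.
\begin{enumerate}
\item[(a)] Every estimator has $\PP(\hat K\ne K)>e^{-\psi}$, either when $K=0$, or for some single anomaly with $L_1=L$, $|\J_1|=m$, all $|I_1^{(i)}|=\ell$ and
$\ell\|\bmu_1\|^2\ge\frac13\rho_1(m,pL/\ell,\psi_L)$.
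\item[(b)] Let also $\psi\ge\log n$, $m<p$, $L<n$ and $L\le w$. For every estimator $\hat s_1$ there is a single anomaly satisfying \eqref{eq:strength} such that, with probability exceeding $e^{-\psi}$, either $\hat s_1<s_1$ or $(s_1,\hat s_1]$ contains an interval $U$ of length $L$ with $\Gamma_1(U)\ge1/6$.
\end{enumerate}
\end{Thm}

If $L^2\le e^\psi n\ell$, then $\psi_\ell\le2\psi_L$ and the anomaly in (a) has $\Gamma_1(W_1)\ge1/6$. Condition \eqref{eq:strength} is then sharp up to its constant. This covers all aligned anomalies and, when $\psi\ge\log n$, all lagged ones. Part (b) shows that the guarantee on missed stretches is sharp in the worst case.

The second result shows that the rates $\rho_2$ and $\rho_3$ are needed.

\begin{Thm}\label{thm:low2}
There are global constants $c,C'>0$ such that the following holds. Let $q\in\{2,3\}$ and $\psi\ge8$, and let the positive integers $r,m$ satisfy
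\[
16r\le w\le n/7,\qquad \psi_r\le2\psi_w,\qquad C'\sqrt{p\psi_w}\le m\le p.
\]
Then every estimator has $\PP(\hat K\ne K)>e^{-\psi}$ for some sequence of the following kind. All anomalies satisfy \eqref{eq:strength} and $|\J_k|\le m$. All consecutive pairs satisfy (S0), with at most one exception. The exceptional pair consists of two aligned anomalies of length $8r$, with a gap of $8r$ if $q=2$ and of $0$ if $q=3$. It satisfies (S$q$) with \eqref{eq:sep} replaced by
\[
r\|\bm{\kappa}_q\|^2\ge c\,\rho_q(m,p,\psi_r).
\]
\end{Thm}

The condition $\psi_r\le2\psi_w$ is automatic when $\psi\ge\log n$. For $m<C'\sqrt{p\psi_w}$ the three rates agree up to constants. The obstacle is not a lack of identifiability. Under the conditions of Theorem \ref{thm:close}, Proposition \ref{prop:honest} forces $K$ to be the least number of windows that can represent the mean. The sequences of Theorem \ref{thm:low2} meet those conditions once their means are scaled up, so their $K$ is minimal too.

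Some questions remain. When $L^2>e^\psi n\ell$, our bounds on signal strength differ by having $\psi_\ell$ in place of $\psi_L$. We have not determined how the rate passes from $\rho_3$ to $\rho_2$ as a gap opens. Nor do we claim that the error $\delta_k$ is minimax for long, strong anomalies, where $\bmu_k$ can be estimated and used to refine the location \cite{WS,RPR}.

\section{Supplementary Material}

The symbols $\lesssim$ and $\gtrsim$ hide global constants only.

\subsection{Proofs for Theorems and Propositions}

\subsubsection{Proof of Proposition \ref{prop:level}}

The function $Y(z)=\sign(\prod_jz_j)\min_j|z_j|$ is continuous and 1-Lipschitz on each orthant, hence 1-Lipschitz everywhere. We have $\mathcal{S}_i=Y(Z_i)|Y(Z_i)|$. Put $\zeta_i=\|Z_i-\theta_i\|$. Then $\EE e^{\zeta_i^2/4}=2^q\le8$. By Markov's inequality and a union bound, the event
\begin{equation}\label{eq:G}
\sum_{i\in A}\zeta_i^2\le P(|A|)\quad\text{for all non-empty }A
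\end{equation}
fails with probability at most $\sum_k(eN/k)^k8^ke^{-P(k)/4}=\sum_k2^{-k}e^{-u}\le e^{-u}$. Under \eqref{eq:null} we have $Y(\theta_i)\le0$, so $\mathcal{S}_i\le\zeta_i^2$. Rule 1 therefore does not reject on \eqref{eq:G}.

Given all the $|Z_{ij}|$, the signs of the $Z_{ij}$ are independent with means $\tanh(\theta_{ij}|Z_{ij}|)$. The signs of the $\mathcal{S}_i$ are then independent with non-positive means, and the sets $\{i:|\mathcal{S}_i|>t\}$ are fixed. By Hoeffding's inequality, Rule 2 rejects with probability at most $\sum_{t\ge0}e^{-u-t}\le2e^{-u}$. \qed

\subsubsection{Proof of Proposition \ref{prop:power}}

We give a sufficient condition for each rule, and then show that one of the two must hold.

\textbf{Rule 1.} Now $Y(\theta_i)=\nu_i$, so $\mathcal{S}_i\ge(\nu_i-\zeta_i)|\nu_i-\zeta_i|\ge\nu_i^2/2-\zeta_i^2$. Rule 1 thus rejects on \eqref{eq:G} unless
\begin{equation}\label{eq:fail1}
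\sum_{i\in D}\nu_i^2\le4P(|D|)\quad\text{for all non-empty }D.
\end{equation}

\textbf{Rule 2.} For $Z\sim N(\theta,1)$ put $\gamma_t(\theta)=\PP(Z>\sqrt t)-\PP(Z<-\sqrt t)$, an odd increasing function of $\theta$. As the products of the means are non-negative,
\[
\tau_t:=\EE T_t=\sum_i\prod_j\gamma_t(|\theta_{ij}|)\ge\sum_i\gamma_t(\nu_i)^{2q}.
\]
Also $0\le\PP(|Z|>\sqrt t)-\gamma_t(|\theta|)\le e^{-t/2}$. Replacing the at most six factors one at a time gives $n_t:=\EE N_t\le\tau_t+6Ne^{-t/2}$.

Both $T_t$ and $N_t$ are sums of independent variables bounded by one, whose second moments add up to $n_t$. By Bernstein's inequality, for each fixed $t$, with probability at least $1-2e^{-u}$,
\[
T_t\ge\tau_t-\sqrt{2un_t}-2u/3,\qquad N_t\le2(n_t+u).
\]
On this event, writing $y=u+t$,
\[
T_t-\sqrt{2yN_t}>\tau_t-4\sqrt{yn_t}-3y\ge\tfrac12\tau_t-11y-10\sqrt{yNe^{-t/2}}.
\]
So Rule 2 has the required power unless
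\begin{equation}\label{eq:fail2}
\sum_i\gamma_t(\nu_i)^{2q}\le22\Big(u+t+\sqrt{(u+t)Ne^{-t/2}}\Big)\quad\text{for all integers }t\ge0.
\end{equation}

\textbf{Combining the rules.} Let $m=|A|$ and $\rho=\rho_q(m,N,u)$. It suffices to deduce $\sum_{i\in A}\nu_i^2\lesssim\rho$ from \eqref{eq:fail1} and \eqref{eq:fail2}, and to take $C_0$ larger than the implied constant. If $u\ge N$, this follows from \eqref{eq:fail1} and $P(N)\lesssim u$. Assume $u<N$ and put $k^*=u^{3/4}N^{1/4}\ge1$.

If $k\le\min(k^*,m)$, then $Nu/k^2\ge(N/k)^{2/3}\ge1$, and so $P(k)\lesssim\rho_q(k,N,u)\le\rho$. Cutting a set into pieces of size at most $k^*$, we obtain from \eqref{eq:fail1} that
\begin{equation}\label{eq:few}
\sum_{i\in D}\nu_i^2\lesssim\rho\quad\text{whenever }D\subset A\text{ and }|D|\lesssim k^*.
\end{equation}

Since $\gamma_0(\nu)\ge\min(\nu,1)/2$, the case $t=0$ of \eqref{eq:fail2} gives $\sum_i\min(\nu_i^2,1)^q\lesssim\sqrt{Nu}$. By H\"older's inequality,
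\begin{equation}\label{eq:small}
\sum_{i\in A}\min(\nu_i^2,1)\lesssim m\min\Big(1,\big(\sqrt{Nu}/m\big)^{1/q}\Big)\lesssim\rho.
\end{equation}

For $t\ge1$ let $k_t=\#\{i\in A:\nu_i^2\ge4t\}$. Each row counted has $\gamma_t(\nu_i)\ge1/2$. Thus \eqref{eq:fail2} and $u+t\le u(1+t)$ give $k_t\lesssim u+t+\sqrt{Nu}\,e^{-t/8}$. Let $t_1=\lceil2\log(N/u)\rceil\ge1$. Then $u+t_1\lesssim k^*$, and $\sqrt{Nu}\,e^{-t_1/8}$ lies between $e^{-1/8}k^*$ and $k^*$. Hence
\[
k_t\lesssim\min\big(m,\sqrt{Nu}\,e^{-t/8}\big)\quad\text{for }1\le t\le t_1.
\]
In particular $k_{t_1}\lesssim k^*$, so \eqref{eq:few} deals with the rows having $\nu_i^2\ge4t_1$. The other rows contribute at most
\[
4\sum_{i\in A}\min(\nu_i^2,1)+4\sum_{t=1}^{t_1}k_t.
\]
The first sum is bounded in \eqref{eq:small}. For the second, put $x=\sqrt{Nu}/m$. Then
\[
\sum_{t=1}^{t_1}k_t\lesssim m\int_0^\infty\frac{2xe^{-t/8}}{1+xe^{-t/8}}\,dt=16\,m\log(1+x)\le48\rho,
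\]
by \eqref{eq:rho}. \qed

\subsubsection{Proof of Proposition \ref{prop:honest}}

Let $E$ be the event that no local test satisfying \eqref{eq:null} rejects, and that every local test satisfying the hypotheses of Proposition \ref{prop:power} rejects. No test is of both kinds. The count in Section \ref{sec:comp} gives
\[
\PP(E^c)\le\sum_b6(n/b)^2\cdot3e^{-u_b}=18e^{-4-\psi}\sum_b b/n\le36e^{-4-\psi}<e^{-\psi}.
\]
We use the following lemma.

\begin{Lemma}\label{lem:valid}
On $E$, every alarm meets a true window, and every split meets at least two true windows.
\end{Lemma}

Suppose that $E$ holds. If $a_1$ exists, then $K\ge1$ and $a_1>s_1$. Suppose that $a_j>s_j$. A split starting at or after $a_j$ misses $W_1,\dots,W_{j-1}$, so it meets a window of index at least $j+1$. Hence, if $a_{j+1}$ exists, then $K\ge j+1$ and $a_{j+1}>s_{j+1}$. By symmetry, the backward pass has at most $K$ terms and $a'_j\le e_{K+1-j}$. \qed

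\subsubsection{Proof of Theorems \ref{thm:main} and \ref{thm:close}}

Let $\beta(r)$ be the largest power of two $b$ with $2b-1\le r$. Every interval of length $r$ contains a $b$-block for each power of two $b\le\beta(r)$. Moreover,
\begin{equation}\label{eq:beta}
r/4<\beta(r)\le r,\qquad u_{\beta(r)}\le10\psi_r.
\end{equation}
We call $(s_k+w_k,e_k-w_k]$ the \emph{core} of $W_k$. It may be empty, and on it the mean equals $\bmu_k$. We need two lemmata. The first finds visible intervals near both ends of an anomaly, and the second turns visibility into rejections.

\begin{Lemma}\label{lem:halves}
Under \eqref{eq:strength}, the numbers $r_k^\pm$ and $\delta_k$ exist, and every subinterval of the core of length at least $\delta_k$ is visible. Furthermore $r_k^-+r_k^+\le L_k+1$ and $r_k^\pm\le2w_k+\delta_k$. If $L_k\ge2w_k+\delta_k$, then $r_k^\pm\le w_k+\delta_k$.
\end{Lemma}

\begin{Lemma}\label{lem:visible}
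On $E$, every visible interval $U$ contains an alarm $U'$ with the following property. Any interval $G$ that meets no window and has $|G|\ge|U|$ contains a block $V$ such that a type 1a test of $(U',V)$ rejects.
\end{Lemma}

Given Lemma \ref{lem:halves}, Theorem \ref{thm:main} is a special case of Theorem \ref{thm:close}. We work on $E$, and by Proposition \ref{prop:honest} we may assume $K\ge1$. The main step is to show that
\[
R_k=(e_k-\lambda_k^+,\ s_{k+1}+\lambda_{k+1}^-]
\]
is a split for every $k<K$.

\textbf{Case (S0).} Both $R_k\cap W_k$ and $R_k\cap W_{k+1}$ contain a visible interval, and hence an alarm. So every subinterval of $G=(e_k+w,s_{k+1}-w]$ is flanked in $R_k$. By Lemma \ref{lem:halves},
\[
|G|\ge2w+\min(\delta_k,\delta_{k+1})\ge\min(r_k^+,r_{k+1}^-).
\]
Lemma \ref{lem:visible}, applied to the shorter of the two visible intervals, gives the required test of type 1a.

In the other cases $\min(L_k,L_{k+1})\ge2\lambda$, so the intervals
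\[
F=(e_k-\lambda,e_k-v],\qquad F'=(s_{k+1}+v,s_{k+1}+\lambda]
\]
lie in the cores of $W_k$ and $W_{k+1}$. Put $b=\beta(r)$. Consider a test with block length $b$ and $p$ rows of $2q$ entries, whose means satisfy
\begin{equation}\label{eq:rows}
\prod_j\theta_{ij}\ge0,\qquad\nu_i^2\ge b\big(\bm{\kappa}_q^{(i)}\big)^2/4\qquad\text{for all }i.
\end{equation}
Under \eqref{eq:sep}, it has $\sum_{i\in A}\nu_i^2\ge(C/160)\rho_q(|A|,p,u_b)$ by \eqref{eq:rho} and \eqref{eq:beta}. It therefore rejects on $E$. Below, $\mu$ and $\mu'$ stand for $\bmu_k^{(i)}$ and $\bmu_{k+1}^{(i)}$.

\textbf{Case (S1).} The first $r$ points of $F$ and the last $r$ points of $F'$ form visible intervals, and so contain alarms. Hence every subinterval of $(e_k-v-3r,s_{k+1}+v+3r]$ is flanked in $R_k$. Suppose that $g_k\ge\min(\delta_k,\delta_{k+1})$. One of $F$ and $F'$ contains a visible interval of length $\min(\delta_k,\delta_{k+1})$, and we apply Lemma \ref{lem:visible} with $G=(e_k,s_{k+1}]$. Otherwise choose $b$-blocks
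\begin{equation}\label{eq:blocks}
B\subset(e_k-v-r,e_k-v],\qquad B'\subset(s_{k+1}+v,s_{k+1}+v+r].
\end{equation}
Both are flanked. Both entries in a row of their type 1b test have mean $\sqrt b(\mu-\mu')/2$, so \eqref{eq:rows} holds.

\textbf{Case (S2).} Choose a $b$-block $V=(y,y+b]$ in $(a,a+r]$, where $a=e_k+\lfloor(g_k-r)/2\rfloor$. Then $V$ lies in the gap, and $|2y+b-e_k-s_{k+1}|\le r$. Choose a $b$-block $B\subset(e_k-v-2r,e_k-v-r]$, and let $B'$ be its mirror image about $V$. We have $B_-\cup B\subset(e_k-v-3r,e_k-v-r]\subset F$, and therefore $B'\cup B'_+\subset F'$. The rows of the type 2 test have means
\[
\sqrt{b/2}\,\big(\mu,\ \mu/\sqrt2,\ \mu'/\sqrt2,\ \mu'\big),
\]
which satisfy \eqref{eq:rows}.

\textbf{Case (S3).} Take the blocks in \eqref{eq:blocks}, so that $B_-\cup B\subset F$ and $B'\cup B'_+\subset F'$. In a row of the type 3 test, each of the means $\sqrt{b/2}\,\mu$, $\sqrt b(\mu-\mu')/2$ and $\sqrt{b/2}\,\mu'$ occurs twice. Again \eqref{eq:rows} holds.

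\textbf{Conclusion.} We claim that $\lambda_k^-+\lambda_k^+\le L_k+1$. If neither term comes from (S1)--(S3), this is Lemma \ref{lem:halves}. Otherwise $L_k\ge2\lambda\ge2(w_k+\delta_k)$. Then $r_k^\pm\le L_k/2$, so both terms are at most $L_k/2$, and the claim follows. It says that $\min R_k\ge s_k+\lambda_k^-$.

Lemma \ref{lem:visible} gives $a_1\le s_1+\lambda_1^-$. If $k<K$ and $a_k\le s_k+\lambda_k^-$, then $R_k$ is available at the next step of the forward pass. So $a_{k+1}$ exists and $a_{k+1}\le s_{k+1}+\lambda_{k+1}^-$. In the same way $a'_{K+1-k}$ exists and exceeds $e_k-\lambda_k^+$ for every $k$. Thus $\hat K\ge K$. The remaining inequalities hold on $E$ by the proof of Proposition \ref{prop:honest}. \qed

\subsubsection{Proof of Theorem \ref{thm:low1}}

Both lower bounds use the second moment method (see e.g.\ \cite{Bar}) in the following form.

\begin{Lemma}\label{lem:chi}
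Let $1+\chi^2(Q_1,Q_0)\le e^{u/2}$. Under $\PP_0$, let $M$ independent slots have law $Q_0$. Under $\PP_1$, let one uniformly chosen slot have law $Q_1$ instead. If $e^u\le14Me^\psi$ and $\psi\ge8$, then every randomised test of $\PP_0$ against $\PP_1$ has error probabilities adding up to more than $4e^{-\psi}$.
\end{Lemma}

(a) Use $M=\lfloor n/L\rfloor$ slots of length $L$, and put $u=\psi_L$ and $N=pL/\ell$. Let $Q_0$ be pure noise. To define $Q_1$, cut the slot into $L/\ell$ pieces of length $\ell$ and choose $m$ components uniformly. Give each of them, independently, a uniform piece and a mean $\pm a/\sqrt\ell$ on that piece, with a uniform sign. Here
\[
a^2=\max\Big(\frac u{2m},\ \log\big(1+\sqrt{Nu}/m\big)\Big).
\]
Every draw is a single anomaly with lags at most $L-\ell$ and $\ell\|\bmu_1\|^2=ma^2\ge\rho_1(m,N,u)/3$.

Let $H$ be the number of components shared by two independent draws. Then
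\[
1+\chi^2(Q_1,Q_0)=\EE\Big(1+\frac\ell L(\cosh a^2-1)\Big)^H\le\min\Big(e^{ma^2},\ \exp\Big(\frac{m^2}N(\cosh a^2-1)\Big)\Big).
\]
The second bound holds because the mean of a convex function of the hypergeometric variable $H$ is at most its mean under the $\mathrm{Bin}(m,m/p)$ law \cite[Theorem 4]{Hoe}. Since $\cosh\log(1+x)-1\le x^2/2$, either value of $a^2$ makes the minimum at most $e^{u/2}$. Now apply Lemma \ref{lem:chi} to the test that rejects when $\hat K\ne0$.

(b) Use the single slot $(0,L]$ and $u=\psi$, with the same construction on the first $p-1$ components. Under both hypotheses, give component $p$ the same mean at time $L+1$, large enough to ensure \eqref{eq:strength}. Under $\PP_0$ the window is $(L,L+1]$. Under $\PP_1$ it is $(0,L+1]$, its lags are at most $L$, and by \eqref{eq:rho}
\[
\Gamma_1((0,L])\ge\frac{\rho_1(m,(p-1)L/\ell,\psi)}{3\rho_1(m,pL/\ell,2\psi)}\ge\frac16.
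\]
Apply Lemma \ref{lem:chi} to the test that rejects when $\hat s_1<L$. \qed

\subsubsection{Proof of Theorem \ref{thm:low2}}

We match moments, as is done for other composite hypotheses in \cite{BCG,CL}. Put
\[
L=8r,\qquad u=\psi_w,\qquad z=pu/m^2\le C'^{-2},\qquad a^2=(z/4)^{1/(2q)}.
\]
We take $C'\ge4$, so that $a\le1$ and $p\ge m\ge C'^2u\ge16u$. Use $M=\lfloor n/(7w)\rfloor$ slots of length $7w$. At the start of each slot place two intervals of length $L$, separated by $L$ points if $q=2$ and adjacent if $q=3$. A component with parameter $\theta\in\mathbb{R}^2$ has means $\theta_1/\sqrt L$ and $\theta_2/\sqrt L$ on these intervals, and mean zero elsewhere in the slot.

\textbf{The priors.} Let $\pi_0$ and $\pi_1$ be uniform on the following sets:
\[
\begin{array}{c|c|c}
&\pi_0&\pi_1\\ \hline
q=2&a\{\pm(1,0),\pm(0,1)\}&\frac a{\sqrt2}\{\pm(1,1),\pm(1,-1)\}\\[3pt]
q=3&\frac a{\sqrt2}\{\pm(1,0),\pm(0,1),\pm(1,1)\}&\frac a{\sqrt6}\{\pm(2,1),\pm(1,2),\pm(1,-1)\}
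\end{array}
\]
All these points have norm at most $a$. The moments of $\pi_0$ and $\pi_1$ agree up to degree $2q-1$. Indeed, odd moments vanish, and for $q=2$ both covariance matrices are $a^2\mathbf{I}_2/2$. For $q=3$, put $D=y_1^2+y_1y_2+y_2^2$. Expanding shows that, for $j=1,2$,
\[
y_1^{2j}+y_2^{2j}+(y_1+y_2)^{2j}=2D^j=3^{-j}\big[(2y_1+y_2)^{2j}+(y_1+2y_2)^{2j}+(y_1-y_2)^{2j}\big].
\]
Under $Q_h$, $h=0,1$, each component is independently active with probability $\epsilon=m/(2p)$. Active components draw $\theta$ from $\pi_h$, and the others have $\theta=0$.

\textbf{The divergence.} For one component, the two standardised interval sums are sufficient. Their density under $Q_0$ is at least half the standard normal density. With $\pi=\pi_1-\pi_0$, the $\chi^2$ divergence for one component is therefore at most
\[
2\epsilon^2\iint e^{\langle\theta,\theta'\rangle}\,d\pi(\theta)\,d\pi(\theta')\le8\epsilon^2\sum_{j\ge2q}\frac{a^{2j}}{j!}\le8\epsilon^2a^{4q}=\frac u{2p}.
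\]
So $1+\chi^2(Q_1,Q_0)\le e^{u/2}$, and Lemma \ref{lem:chi} applies.

\textbf{Membership of the class.} Call a draw good if every slot has between $m/4$ and $m$ active components. By Chernoff's bounds, a draw fails to be good with probability at most $2Me^{-m/16}\le2Me^{-u}\le e^{-\psi}$ under either hypothesis.

In a good draw, a $Q_0$ slot holds one anomaly, with length at most $3L$, lags at most $2L\le w$ and durations at least $L$. A $Q_1$ slot holds two aligned anomalies of length $L$. Every non-zero coordinate of $\theta$ has size at least $a/\sqrt6$. Hence each anomaly satisfies
\[
r\|\bmu_k\|^2\ge\frac{ma^2}{192}\gtrsim mz^{1/4}\ge\sqrt{C'}\sqrt{pu}.
\]
On the other hand, $\rho_1(m,3p,\psi_r)\le3\rho_1(m,p,u)\le6\sqrt{pu}$. For large enough $C'$ this gives \eqref{eq:strength} and $\delta_k\le r$. Anomalies in different slots are separated by at least $7w-3L\ge4w+r$ points, so they satisfy (S0).

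The pair in a $Q_1$ slot has $v=0$, lengths $8r$ and the stated gap. Each of its active components has $L(\bm{\kappa}_q^{(i)})^2\ge a^2/6$. Since $u\le\sqrt{pu}\le mz^{1/(2q)}$, we have $\rho_q(m,p,\psi_r)\le4mz^{1/(2q)}$. Therefore
\[
r\|\bm{\kappa}_q\|^2\ge ma^2/192\gtrsim\rho_q(m,p,\psi_r).
\]
Good draws thus belong to the stated class, with $K=M$ under $\PP_0$ and $K=M+1$ under $\PP_1$. An estimator with error probability at most $e^{-\psi}$ throughout the class would give a test with total error at most $4e^{-\psi}$. This contradicts Lemma \ref{lem:chi}. \qed

\subsection{Proofs for Lemmata}

\subsubsection{Proof of Lemma \ref{lem:valid}}

A run that meets no window has zero means, so it is not an alarm on $E$. Suppose that $R$ meets at most one window. On $R$, the mean of each component is then a constant $\mu$ on some interval and zero elsewhere. We show that any test that could make $R$ a split satisfies \eqref{eq:null}.

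If $(a,a']$ is flanked in $R$, both flanking alarms meet the same window $W_k$. Then $s_k<a-w$ and $e_k>a'+w$, so the mean equals $\bmu_k$ throughout $(a,a']$. For type 1b, all entries therefore have mean zero. For type 1a, the average mean of a component is $\mu$ on $\tilde B$ and $\alpha\mu$ on $B$, for some $\alpha\in[0,1]$. The product of the means in the row is a positive multiple of $\alpha(\alpha-1)\mu^2\le0$.

For types 2 and 3, the product vanishes if the component has average mean zero on $B_-$ or on $B'_+$. Otherwise its active interval meets both blocks, and so covers all blocks between them. The contrasts then have mean zero, and the product vanishes again. \qed

\subsubsection{Proof of Lemma \ref{lem:halves}}

Let $(A,\ell)$ attain $\Gamma_k(W_k)$. Since $pL_k/\ell\ge p$, the number $\delta_k$ exists and is at most $\ell$. For $i\in A$, let $c_i$ be a median point of $I_k^{(i)}$. Let $c$ be a weighted median of the $c_i$, chosen among them, with weights $(\bmu_k^{(i)})^2$.

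The set $A'=\{i\in A:c_i\le c\}$ has $\|\bmu_k\|_{A'}^2\ge\|\bmu_k\|_A^2/2$. Each $i\in A'$ has $|I_k^{(i)}\cap(s_k,c]|\ge\lceil\ell/2\rceil$. Using $(A',\lceil\ell/2\rceil)$ in $\Gamma_k((s_k,c])$ divides the numerator by at most four. By \eqref{eq:rho}, it multiplies the denominator by at most two. Hence $(s_k,c]$ is visible, and by symmetry so is $(c-1,e_k]$. This gives $r_k^-+r_k^+\le L_k+1$.

A subinterval $U$ of the core lies in every $I_k^{(i)}$. If $|U|\ge\delta_k$, taking $\ell=|U|$ shows that it is visible. So $r_k^\pm\le w_k+\delta_k$ when $L_k\ge2w_k+\delta_k$. Otherwise $r_k^\pm\le L_k<2w_k+\delta_k$. \qed

\subsubsection{Proof of Lemma \ref{lem:visible}}

Let $(A,\ell)$ attain $\Gamma_k(U)$ and put $b=\beta(\ell)$. For each $i\in A$ choose a $b$-block $B_i\subset I_k^{(i)}\cap U$. Let $U^*$ be the union of all $b$-blocks in $U$, and let $h$ be the largest power of two not exceeding $\min(|U^*|,\beta(|U|))$. Then $h\ge b$ and $h>|U^*|/4$. So $U^*$ is a union of at most four, possibly overlapping, runs of length $h$. For one of them, $U'$, the set $A'=\{i\in A:B_i\subset U'\}$ has $\|\bmu_k\|_{A'}^2\ge\|\bmu_k\|_A^2/4$. As $h\le\beta(|U|)$, the interval $G$ contains an $h$-block $V$.

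The type 0 test of $U'$ and the type 1a test of $(U',V)$ both have $N=ph/b\le4p|U|/\ell$ rows. Their row means have the forms $(\theta,\theta)$ and $(\theta,\theta/\sqrt2)$, so all products are non-negative. For the row $(i,B_i)$ with $i\in A'$ we have $\theta^2=b(\bmu_k^{(i)})^2/2$. Summing over these rows, and using \eqref{eq:rho} and \eqref{eq:beta},
\[
\sum\nu^2\ge\frac b4\|\bmu_k\|_{A'}^2\ge\frac\ell{64}\|\bmu_k\|_A^2\ge\frac C{64}\rho_1(|A|,p|U|/\ell,\psi_\ell)\ge C_0\,\rho_1(|A'|,N,u_b).
\]
Both tests therefore reject on $E$. \qed

\subsubsection{Proof of Lemma \ref{lem:chi}}

The likelihood ratio $\Lambda=d\PP_1/d\PP_0$ is the average of $M$ likelihood ratios that are independent under $\PP_0$. Hence $\EE_0\Lambda^2\le1+e^{u/2}/M\le5e^{\psi/2}$. The total error of any test is at least $\EE_0\min(1,\Lambda)$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\EE_0\min(1,\Lambda)\ge\tfrac12\big(\EE_0\sqrt\Lambda\big)^2\ge\frac1{2\,\EE_0\Lambda^2}\ge\frac{e^{-\psi/2}}{10}.
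\]
This exceeds $4e^{-\psi}$, because $e^{\psi/2}\ge e^4>40$. \qed

\end{document}
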